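\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Star trades: decorrelating bipartite and undirected networks with any fixed degrees in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Curveball algorithm randomises a graph with fixed degrees by letting two vertices trade neighbours. We introduce the Star Curveball algorithm, in which one vertex trades with many vertices of smaller or equal degree. For every bipartite or simple undirected degree sequence of size $M$, one relaxation time of this chain can be simulated in expected time $M\log^{O(1)}M$. An almost uniform sample then costs $M^2\log^{O(1)}M$ from any starting graph, and each further, almost uncorrelated sample costs $M\log^{O(1)}M$. Up to logarithms, the bounds known for the Curveball algorithm are larger by a factor equal to the number of trading vertices.
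\end{abstract}

\section{Introduction}
To test a network against a null model, one compares a statistic with its values on many uniformly random graphs with the same degrees. These graphs are usually taken from one run of a Markov chain. The price of the test is then governed by the computing time which the chain needs to decorrelate, that is, its relaxation time multiplied by the cost of a step. One would like this to be about the time it takes to write the graph down, whatever the degrees are.

The classical chain is the \emph{switching model} \cite{Ryser,Taylor}, which exchanges the ends of two edges. The \emph{Curveball algorithm} \cite{Verhelst,Strona} makes many switches between two vertices in a single \emph{trade}. Carstens, Berger and Strona \cite{CBS} extended it to undirected and directed graphs. They also introduced \emph{global trades}, in which all vertices trade in pairs, and asked for a theory of how fast these chains are. Carstens and Kleer \cite{CK} compared the spectral gaps of trades and switches.

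Polynomial bounds are now known. Let $m$ be the number of trading vertices and $M$ the sum of their degrees. Fu, Qin and Wang \cite{FQW} proved that the relaxation time is at most $\binom m2$ trades for every bipartite degree sequence. A preprint of OpenAI \cite{OAI} proves the same for undirected graphs. An average trade costs about $M/m$ operations. Up to logarithms, these results therefore give time $mM$ for decorrelation and $mM^2$ for a first sample. Nearly linear bounds are known for special degrees: for the relaxation time on sparse regular bipartite graphs \cite{TY}, and for mixing \cite{Robertson} and exact sampling \cite{AGW} when the maximum degree is at most a small power of $M$. Curveball itself has no such bound in general. There are sequences with $M=2m$ on which both single and global trades need time $\Omega(M^2)$ to decorrelate (Example~\ref{ex:slow}).

Here we give a chain which decorrelates in nearly linear time for \emph{every} bipartite and \emph{every} undirected degree sequence. In the card game of \cite{CBS}, vertices are kids and their neighbours are cards. In a \emph{star trade}, one kid looks at all cards which she lacks and some poorer kid holds. She lists them starting from the poorest kid, and asks for the $i$th one with probability roughly proportional to $1/i$. She does this as many times as she has cards. Thus a rare opportunity to trade is found quickly, and little time is spent on common ones.

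We prove that the relaxation time is $O(m\log^2M)$ star trades (Theorem~\ref{thm:gap}), and that a star trade can be simulated in polylogarithmic time per attempted switch, from any state (Theorem~\ref{thm:time}). This removes the factor $m$ from both running times above (Corollary~\ref{cor:main}). The nearly linear bound controls correlations between samples. For convergence in total variation from an arbitrary start our bound is nearly quadratic. Directed graphs with self-loops allowed are covered as bipartite graphs, but those without self-loops are not.

The proof builds on Caputo's method \cite{Caputo} of squaring the generator, as applied to trades in \cite{FQW,OAI}. Those papers show that each triple of vertices makes a non-negative contribution. We bound this contribution from below in terms of the current graph. The bound says that a trade may be slowed down when poorer vertices offer many alternatives.

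Section~\ref{sec:alg} defines star trades and Section~\ref{sec:conv} shows that they sample without bias. Section~\ref{sec:mix} states and proves the main results, and Section~\ref{sec:concl} lists open questions. Two lemmas are proved in the Appendix.

\section{The Curveball algorithm and star trades}\label{sec:alg}
We treat two cases together. In a bipartite graph, the \emph{rows} are the vertices on one side and the \emph{columns} are those on the other. In an undirected graph, every vertex is both a row and a column. All graphs are simple and labelled. Let $\Omega$ be the set of realisations of the degree sequence. We discard isolated vertices and assume $|\Omega|\ge2$. The rows are numbered so that their degrees satisfy $r_1\ge\dots\ge r_m$. The \emph{size} $M=\sum_a r_a$ is the number of edges in the bipartite case and twice that number in the undirected case. We write $A_a$ for the set of neighbours of row $a$.

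\subsection{Trades}
For rows $a<b$ let $D_{ab}=(A_a\triangle A_b)\setminus\{a,b\}$. We call the elements of $D_{ab}\cap A_b$ the \emph{inversions} of $(a,b)$. Let $N_{ab}$ be their number, and put
\[T_{ab}=|D_{ab}|=2N_{ab}+r_a-r_b.\]
A \emph{trade} gives a uniformly random $N_{ab}$-subset of $D_{ab}$ to $b$ and the rest to $a$. The realisations it can reach form a \emph{fibre} of $(a,b)$, which we identify with the family of these subsets. A \emph{switch} exchanges one inversion with one element of $D_{ab}\cap A_a$.

\subsection{The Star Curveball algorithm}
Put $s_*=\lfloor\log_2m\rfloor$ and $\eta=\sum_{i=1}^{2M}1/i$. For $0\le s\le s_*$ define a rounded and truncated count by
\[w_s(o)=\sum_{0\le t\le s,\ 2^t\le o}2^t\ \le\ \min(2o,2^{s+1}).\]
Given rows $a<b$ and a column $k$, let
\[o_k=|\{c\ge b:k\in A_c\}|,\qquad o_k^*=1+|\{c>b:k\in A_c\}|.\]
So $o_k=o_k^*$ for an inversion $k$. We call $k$ \emph{$s$-light} if $o_k^*<2^{s+1}$. Every column is $s_*$-light. The \emph{load} of $(a,b)$ is
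\[\Phi_s=2r_a+\sum_{k\notin A_a\cup\{a,b\}}w_s(o_k),\]
where $k$ runs over columns. Counting edges by rows gives
\begin{equation}\label{eq:load}
\Phi_s\le 2r_a+2\sum_{c\ge b}N_{ac}\le4r_a+2\sum_{c>b}N_{ac}.
\end{equation}

An \emph{attempt at row $a$} has the following steps. To stop means to keep the current graph.
\begin{enumerate}
\item[(a)] Stop with probability $1/2$. Otherwise choose $s\in\{0,\dots,s_*\}$ uniformly.
\item[(b)] Choose a row $b>a$ and an $s$-light inversion $j$ of $(a,b)$. Each choice has probability $1/(\eta\Phi_s)$, where $\Phi_s$ is the load of $(a,b)$. Stop with the remaining probability.
\item[(c)] For $k\in D_{ab}$ put $\Phi'(k)=\Phi_s-w_s(o_j^*)+w_s(o_k^*)$. Toss a fair coin. On heads, choose $k\in D_{ab}$ uniformly and stop with probability $\Phi'(k)/(\Phi_s+\Phi'(k))$. On tails, choose $k\in D_{ab}$ with probability proportional to $1/\Phi'(k)$.
\item[(d)] If $k\in A_a$ and $k$ is $s$-light, switch $j$ and $k$ between $a$ and $b$.
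\end{enumerate}
A \emph{star trade} chooses a row $a$ uniformly and makes $r_a$ successive attempts at it. The Star Curveball algorithm repeats star trades. If $K_a$ is the transition matrix of one attempt, its transition matrix is
\[P=\frac1m\sum_{a=1}^mK_a^{\,r_a}.\]

\section{Convergence to the uniform distribution}\label{sec:conv}
We first check that step (b) makes sense. The proof also shows how to carry it out.

\begin{lemma}\label{lem:markers}
The probabilities in step (b) sum to at most one.
\end{lemma}
\begin{proof}
Rank the edges of each column $1,2,\dots$, starting from the last row. At the edge of rank $2^t$ place a \emph{marker} with $2^t$ slots, reserved for the ranks $2^t,\dots,2^{t+1}-1$. Take the markers with $t\le s$ in the columns outside $A_a\cup\{a\}$. Order them by decreasing row index, and number their slots consecutively. There are at most $2M$ slots.

An $s$-light inversion $j$ of $(a,b)$ occupies a slot whose marker lies in a row $c\ge b$. Its number $i$ is therefore at most $\sum_{k\notin A_a\cup\{a\}}w_s(o_k)$. This is at most $\Phi_s$, because column $b$, if present, contributes at most $2r_a$. Now choose $i\le2M$ with probability $1/(\eta i)$. If slot $i$ holds an edge in a row $b>a$, accept it with probability $i/\Phi_s$. This realises step (b).
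\end{proof}

Put $\lambda=1/(4\eta(s_*+1))$, so that $1/\lambda=O(\log^2M)$.

\begin{lemma}\label{lem:prob}
On each fibre of $(a,b)$, the load $\Phi_s$ is an affine function of the indicator vector of the inversions. Suppose that $X'$ arises from $X$ by switching two $s$-light columns $j,k$ between $a$ and $b$. The probabilities that an attempt at $a$ does this with level $s$ and heads, and with level $s$ and tails, are
\begin{equation}\label{eq:prob}
\frac{\lambda}{T_{ab}(\Phi_s(X)+\Phi_s(X'))}
\qquad\text{and}\qquad
\frac{\lambda}{\Phi_s(X)\Phi_s(X')\sum_{l\in D_{ab}}1/\Phi'(l)}.
\end{equation}
The matrix $K_a$ is symmetric and has non-negative eigenvalues.
\end{lemma}
\begin{proof}
A trade does not change $o_l^*$ for any $l\notin\{a,b\}$. So on a fibre, $\Phi_s$ is a constant plus the sum of $w_s(o_l^*)$ over the inversions $l$. In particular $\Phi'(k)=\Phi_s(X')$, and the function $\Phi'$ is the same for the reverse switch. This gives \eqref{eq:prob} and the symmetry. Step (a) makes the eigenvalues non-negative.
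\end{proof}

\begin{thm}
The Star Curveball algorithm converges to the uniform distribution on $\Omega$.
\end{thm}
\begin{proof}
The matrix $P$ is symmetric with positive diagonal. Every switch has positive probability, and switches connect $\Omega$ \cite{Ryser,Taylor}.
\end{proof}

\section{Mixing time and running time}\label{sec:mix}
The \emph{relaxation time} $t_{\rm rel}$ is the inverse of the gap between the two largest eigenvalues of $P$. In the following statements $C$ is an absolute constant, and the degree sequence is any bipartite or undirected one as in Section~\ref{sec:alg}.

\begin{thm}\label{thm:gap}
The Star Curveball algorithm has $t_{\rm rel}\le Cm\log^2M$.
\end{thm}

\begin{thm}\label{thm:time}
Let $t\ge1$ and $0<\varepsilon<1/2$. From any given realisation, $t$ star trades can be simulated in expected time $O\big((M+tM/m)\log^C(tM/\varepsilon)\big)$, with total variation error at most $\varepsilon$ for the whole trajectory.
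\end{thm}

\begin{cor}\label{cor:main}
Let $K\ge1$ and $0<\varepsilon<1/2$. From any given realisation, one can generate $K$ realisations in expected time
\[O\big((M^2+KM)\log^C(KM/\varepsilon)\big)\]
with the following guarantee. Their joint law is within total variation distance $\varepsilon$ of that of a sequence $X_1,\dots,X_K$ in which each $X_i$ is uniform and
\[|\Cov(f(X_i),g(X_j))|\le\varepsilon^{|i-j|}\sqrt{\Var f\,\Var g}\qquad\text{for all }f,g:\Omega\to\mathbb R.\]
\end{cor}
\begin{proof}
On functions of mean zero, $P^t$ has norm at most $e^{-t/t_{\rm rel}}$. Since $|\Omega|\le M^M$, the chain is within $\varepsilon/2$ of uniform after $O(t_{\rm rel}(M\log M+\log\varepsilon^{-1}))$ star trades. From then on, output the graph every $\lceil t_{\rm rel}\log\varepsilon^{-1}\rceil$ star trades. Apply Theorem~\ref{thm:time} with error $\varepsilon/2$.
\end{proof}

We now prove the two theorems. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Inner products and norms use counting measure. Let $E_{ab}$ be the operator which averages over the fibres of $(a,b)$, and let $R_{ab}=R_{ba}=I-E_{ab}$. Both are orthogonal projections.

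\subsection{Three rows}
Consider all binary matrices with three rows and given margins, the row sums being non-increasing. Delete the constant columns. Let $\cP$ be the set of columns with one $1$, each \emph{assigned} to the row containing it. Let $\cQ$ be the set of columns with one $0$, each assigned to the row containing that $0$. Put $p=|\cP|$, $q=|\cQ|$ and $n=p+q$; we may assume $n>0$. Let $\alpha_i$ and $\beta_i$ count the columns of $\cP$ and $\cQ$ assigned to row $i$. The numbers $d_i=\alpha_i-\beta_i$ are fixed, and $d_1\ge d_2\ge d_3$. For $h<i$,
\[N_{hi}=\alpha_i+\beta_h,\qquad T_{hi}=\alpha_h+\alpha_i+\beta_h+\beta_i\le n.\]
Let $P_i$ be conditional expectation given row $i$, so that $P_3=E_{12}$, and put
\[\Pi=P_1+P_2+P_3,\qquad G=R_{12}+R_{13}+R_{23}=3I-\Pi.\]
These operators commute with all permutations of $\cP$ and of $\cQ$.

Fu, Qin and Wang \cite{FQW} proved that $G\ge I$ on functions of mean zero. Like them, we treat the permutation-invariant functions separately. These are the functions of $x_i=\min(\alpha_i,\beta_i)$, $i=1,2,3$. The sum $\ell=x_1+x_2+x_3$ is fixed. Write $\delta_i=|d_i|$.

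\begin{lemma}\label{lem:count}
Let $\ell\ge1$ and $\Gamma=(\ell+\min_i\delta_i)/(\ell+\max_i\delta_i)$. Every invariant function $u$ of mean zero satisfies $\ip u{(G-I)u}\gtrsim\Gamma\|u\|^2$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

One system needs special care, namely $p=q=2$ with $d_1=d_2=d_3=0$. It has a unique fibre $F_*$ of $(1,2)$ with $T_{12}=4$, which we call \emph{exceptional}. Up to a scalar, there is one non-zero function $\xi$ on $F_*$ that changes sign under both the transposition of $\cP$ and that of $\cQ$. In all other systems we put $F_*=\emptyset$.

\begin{lemma}\label{lem:three}
Let $\gamma=N_{13}+\one_{\{N_{12}\ge2\}}E_{12}N_{13}$. For every $u$, with $g=R_{12}u$,
\[\ip u{(G^2-G)u}\gtrsim\frac1n\sum_{X\notin F_*}\gamma(X)g(X)^2+\dist(g|_{F_*},\mathbb R\xi)^2.\]
The last term is omitted when $F_*=\emptyset$.
\end{lemma}
\begin{proof}
Assume first that $F_*=\emptyset$. It suffices to prove, for $u$ of mean zero, that
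\begin{equation}\label{eq:goal}
\frac1n\sum\gamma\,(R_{12}u)^2\lesssim\ip u{(2I-\Pi)u},
\end{equation}
since $2I-\Pi=G-I\le G^2-G$. Notice that $\gamma\le2n$.

Both quadratic forms in \eqref{eq:goal} are permutation-invariant, and hence so is every eigenspace of a linear combination of them. Such an eigenspace contains an invariant function, or a function which is \emph{odd} (changes sign) under some transposition. More precisely, it is enough to treat the following functions.
\begin{enumerate}
\item[(i)] $u$ is invariant.
\item[(ii)] $u$ is odd under a transposition in $\cP$ or $\cQ$, and this set has at least three elements.
\item[(iii)] One of the sets has two elements, $u$ is odd under their transposition, and $u$ is invariant under permutations of the other set.
\item[(iv)] $p=q=2$ and $u$ is odd under both transpositions.
\end{enumerate}

\emph{Case (i).} If $\ell=0$ then $u=0$. Otherwise we have
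\[N_{13}=x_1+x_3+\max(d_3,0)+\max(-d_1,0)\le\ell+\min_i\delta_i\]
and $T_{13}=2N_{13}+d_1-d_3\ge N_{13}+\max_i\delta_i-\min_i\delta_i$. So $N_{13}\le\Gamma T_{13}\le\Gamma n$ everywhere. Hence $\gamma\le2\Gamma n$, and Lemma~\ref{lem:count} applies.

\emph{A reduction for odd functions.} The use of transpositions here goes back to \cite{CLL}; see also \cite{OAI}. Let $u$ be odd under $(j\,k)$. Let $\Omega_{hi}$ be the set of matrices with $j$ assigned to row $h$ and $k$ to row $i$. The function $P_iu$ is odd and depends on row $i$ only. So there is a function $\varphi_i$ of the entries of row $i$ outside $j,k$ such that $P_iu$ equals $\varphi_i$ if only $j$ is assigned to row $i$, equals $-\varphi_i$ if only $k$ is, and vanishes otherwise. Therefore
\[\cD:=\ip u{(2\Pi-\Pi^2)u}=2\sum_i\|P_iu\|^2-\Big\|\sum_iP_iu\Big\|^2=\sum_{h\ne i}\sum_{\Omega_{hi}}(\varphi_h+\varphi_i)^2.\]
This shows that $0\le\Pi\le2I$ on odd functions. Consequently both $\cD$ and $\|(2I-\Pi)u\|^2$ are at most $2\ip u{(2I-\Pi)u}$.

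With $v=(P_1+P_2-P_3)u$ we have
\begin{equation}\label{eq:v}
2R_{12}u=R_{12}v+R_{12}(2I-\Pi)u.
\end{equation}
On the fibres of $(1,2)$ where $j$ or $k$ is assigned to row $3$, the sum of $v^2$ is at most $\cD$. Every other fibre is preserved by $(j\,k)$, so $R_{12}v=v$ there. On these fibres $v=\pm\psi$ on $\Omega_{12}\cup\Omega_{21}$, where $\psi=\varphi_1-\varphi_2$, and $v=0$ elsewhere. Thus \eqref{eq:goal} follows from
\begin{equation}\label{eq:psi}
\frac1n\sum_{\Omega_{12}}\gamma\psi^2\lesssim\cD.
\end{equation}

\emph{Case (ii).} Let $X\in\Omega_{12}$. Let $l$ be a column assigned to row $3$ and lying in the same set, $\cP$ or $\cQ$, as $j$ and $k$. Exchanging the columns $k,l$ gives $X'\in\Omega_{13}$, and exchanging $j,l$ gives $X''\in\Omega_{32}$. Outside $j,k$ these two matrices have the same third row, so
\[\psi(X)=(\varphi_1+\varphi_3)(X')-(\varphi_2+\varphi_3)(X'').\]
For fixed $l$ both maps are injective. Squaring and summing gives $\sum_{\Omega_{12}}\omega\psi^2\lesssim\cD$, where $\omega=\alpha_3/p$ if $j,k\in\cP$ and $\omega=\beta_3/q$ if $j,k\in\cQ$.

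For $i=1,2$, let $\omega_i$ be the average of $\omega$ over a trade between rows $i$ and $3$ in which the columns $j,k$ are held fixed. This trade does not change $\varphi_{3-i}$, so $\sum\omega_i\varphi_{3-i}^2=\sum\omega\varphi_{3-i}^2$ on $\Omega_{12}$. Moreover $\psi$ differs from both $2\varphi_1$ and $-2\varphi_2$ by $\pm(\varphi_1+\varphi_2)$, whose squares sum to at most $\cD$. As all the weights lie in $[0,1]$, we obtain
\[\sum_{\Omega_{12}}(\omega_1+\omega_2)\psi^2\lesssim\cD.\]
It remains to show that $\gamma/n\lesssim\omega_1+\omega_2$ on $\Omega_{12}$.

Suppose $j,k\in\cQ$. Without these columns, row $i$ still has at least the sum of row $3$. Each traded $1$ thus goes to row $i$ with probability at least $1/2$. Hence $\omega_i\ge(\beta_i-1+\beta_3)/(2q)$, and $\omega_1+\omega_2\ge(q-2)/(2q)\ge1/6$.

Suppose $j,k\in\cP$, and put $\alpha_i'=\alpha_i-1$ for $i=1,2$. Each traded $1$ goes to row $3$ with probability at least $(\alpha_3+\beta_i)/n$. Hence
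\[\omega_1+\omega_2\ge\frac Y{pn},\qquad\text{where } Y=\sum_{i=1,2}(\alpha_i'+\alpha_3)(\alpha_3+\beta_i).\]
Since $d_1\ge d_2$, either $\alpha_1\ge\alpha_2$ or $\beta_2\ge\beta_1$. In both cases $Y\ge(p-2)N_{13}/2\ge pN_{13}/6$. If $N_{12}\ge2$, then $N_{12}\le2(\alpha_2'+\beta_1)$, and so
\[E_{12}N_{13}=\alpha_3+\frac{N_{12}(\beta_1+\beta_2)}{T_{12}}\le4N_{13}+\frac{2\alpha_2'\beta_2}{T_{12}}.\]
Finally, $p\le T_{12}+\alpha_3$ gives $p\alpha_2'\beta_2/T_{12}\le(\alpha_2'+\alpha_3)\beta_2\le Y$. Altogether $p\gamma\le32Y$, as required.

\emph{Case (iii).} Now each $\varphi_i$ is a constant, and so are the $\alpha_i$ and $\beta_i$ on $\Omega_{12}$, which we may assume non-empty. As $\psi=(\varphi_1+\varphi_3)-(\varphi_2+\varphi_3)$, it suffices to show that
\[(\gamma/n)|\Omega_{12}|\lesssim\min(|\Omega_{13}|,|\Omega_{23}|).\]
These sizes are multinomial coefficients. If $j,k\in\cQ$, the ratios $|\Omega_{13}|/|\Omega_{12}|$ and $|\Omega_{23}|/|\Omega_{12}|$ are $(d_2+1)/(d_3+1)$ and $(d_1+1)/(d_3+1)$, with $d_3\ge0$. Both are at least one. If $j,k\in\cP$, they are $\beta_2/(\beta_3+1)$ and $\beta_1/(\beta_3+1)$. Both are at least $\beta_1/n$, because $\beta_2=1-d_2\ge\beta_1$. Here $\alpha_3=0$, $N_{13}=\beta_1$ and $E_{12}N_{13}\le N_{12}=1+\beta_1$, so $\gamma\le3\beta_1$.

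\emph{Case (iv).} The function $P_iu$ is supported where $\alpha_i=\beta_i=1$, which requires $d_i=0$. The $d_i$ sum to zero and are not all zero, so at most one of them vanishes. Hence $\ip u{\Pi u}\le\|u\|^2$, and \eqref{eq:goal} follows.

\emph{The exceptional system.} Lemma~\ref{lem:count} and the reduction above still give $G\ge I$ on functions of mean zero. Let $Gu=u$, and split $u$ by its parity under the two transpositions. The invariant part vanishes by Lemma~\ref{lem:count}. Each other part has $\cD=0$. For a part of kind (iii), the constants $\varphi_i$ then have zero pairwise sums, so they vanish and so does the part. For the part of kind (iv), equation \eqref{eq:v} shows that $R_{12}u$ is supported on $\{\alpha_3=0\}=F_*$, where it is a multiple of $\xi$. So the right-hand side of the lemma vanishes on the kernel of $G^2-G$. This is one fixed positive semidefinite matrix, so the inequality holds with an absolute constant.
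\end{proof}

\subsection{From three rows to the whole graph}
Take rows $a<b<c$. Fix all edges which avoid them, and fix for every other vertex its number of neighbours among them. In the bipartite case the remaining choices form a three-row system as above.

The same holds for undirected graphs, by an encoding from \cite{OAI}. The number of edges inside $\{a,b,c\}$ is fixed. If it is one, append a column with $1$'s at the two ends of this edge. If it is two, append a column with a single $1$ at the centre of this path. The row sums are then $r_a,r_b,r_c$ minus a common non-negative constant. The new column distinguishes two of the rows exactly when the third vertex is adjacent to just one of them, and its $1$ is then in that row. So the trades, and the numbers $N$ and $T$, are those of the matrix. In both cases $n\le3r_a$.

For disjoint pairs of rows $\theta,\theta'$, let $Z(\theta,\theta')$ be the set of realisations in which none or all of the four edges between them are present. In the bipartite case this is all of $\Omega$. The next lemma is the estimate of \cite{OAI} for disjoint pairs, with one non-negative term retained.

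\begin{lemma}\label{lem:disjoint}
For every $u$, with sums over ordered pairs $(\theta,\theta')$ of disjoint pairs,
\[\sum\ip{R_\theta u}{R_{\theta'}u}\ge\sum\|\one_{Z(\theta,\theta')}R_{\theta'}R_\theta u\|^2.\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Fix a function $f$ of mean zero. Switches connect $\Omega$, so the kernel of $H=\sum_{a<b}R_{ab}$ consists of the constants, and we may write $f=Hu$. For a triple of rows, let $S_{abc}$ be the sum of $\ip{R_\theta u}{R_{\theta'}u}$ over ordered choices of two different pairs in it. This is the form $\ip u{(G^2-G)u}$, summed over the three-row systems of the triple. Expanding $\|Hu\|^2$ gives
\begin{equation}\label{eq:budget}
\sum_{a<b}\|R_{ab}u\|^2+\sum_{a<b<c}S_{abc}+\sum\|\one_{Z(\theta,\theta')}R_{\theta'}R_\theta u\|^2\le\|f\|^2.
\end{equation}
Every term on the left is non-negative. We split $f$ into one piece for each star:
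\[f=\sum_af_a,\qquad f_a=\sum_{b>a}R_{ab}u.\]

\begin{lemma}\label{lem:stars}
$\sum_a\|f_a\|^2\le8\lceil\log_2m\rceil^2\|f\|^2$.
\end{lemma}
\begin{proof}
For a set $J$ of rows and $a\in J$, put $f_a^J=\sum_{b\in J\setminus\{a\}}R_{ab}u$. Then
\[\sum_{a\in J}\|f_a^J\|^2=2\sum_{a<b\text{ in }J}\|R_{ab}u\|^2+\sum_{a<b<c\text{ in }J}S_{abc}.\]
By \eqref{eq:budget}, the sum of this over any family of disjoint sets $J$ is at most $2\|f\|^2$. Now halve $\{1,\dots,m\}$ repeatedly into intervals, as in the Rademacher--Menshov argument. Then $f_a$ is the sum of $f_a^J-f_a^{J'}$ over those intervals $J$ whose first half $J'$ contains $a$. Each of the $\lceil\log_2m\rceil$ levels contributes at most $2\sqrt2\|f\|$ to $(\sum_a\|f_a\|^2)^{1/2}$.
\end{proof}

\subsection{From trades to switches}
For a fibre $F$ of $(a,b)$, let $\cE_F(h)$ be the sum of $K_a(X,X')(h(X)-h(X'))^2$ over the unordered pairs $X,X'\in F$ that differ by a switch. Summing over all $b>a$ and all their fibres gives $\ip h{(I-K_a)h}$. Write $g_F$ for the restriction of $R_{ab}u$ to $F$. It has mean zero.

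\begin{lemma}\label{lem:fibre}
There are numbers $B_F\ge0$ such that $\sum_{a<b}\sum_FB_F/r_a\lesssim\|f\|^2$ and
\[\ip h{g_F}^2\lesssim\lambda^{-1}B_F\,\cE_F(h)\qquad\text{for every }h:F\to\mathbb R.\]
\end{lemma}
\begin{proof}
Write $D,N,T,g$ for $D_{ab},N_{ab},T_{ab},g_F$. Let $\Phi=\Phi_{s_*}$, and let $\bar\Phi$ be its mean on $F$. If $N=0$ then $g=0$. There are three other cases, and we bound the sum of $B_F/r_a$ for each separately.

\emph{Case $N=1$.} Any two states of $F$ differ by a switch. The tails moves in \eqref{eq:prob} give $\cE_F(h)\ge\lambda\sum_F(h-h_0)^2/\Phi$, where $h_0$ is the mean of $h$ with weights $1/\Phi$. Since $\ip hg=\ip{h-h_0}g$, the Cauchy--Schwarz inequality allows $B_F=\sum_F\Phi g^2$. These numbers have the required sum by \eqref{eq:load}, Lemma~\ref{lem:three} and \eqref{eq:budget}.

\emph{Case $N\ge2$, $T\ge5$.} Define $\Delta v(X)=T^{-1}\sum_{X'}(v(X)-v(X'))$, summing over the switches in $F$. The non-zero eigenvalues of $\Delta$ are $i(T+1-i)/T\ge1$ for $1\le i\le N$, and affine functions of mean zero have eigenvalue one \cite{DS}. Thus $\Delta\Phi=\Phi-\bar\Phi$. Solve $\Delta v=g$ with $\|v\|\le\|g\|$. Then
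\begin{align*}
\frac1T\sum_{\{X,X'\}}(\Phi(X)+\Phi(X'))(v(X)-v(X'))^2&=\sum_F\Phi\cdot\big(2v\Delta v-\Delta(v^2)\big)\\
&=\sum_F\big(2\Phi vg-\Phi v^2+\bar\Phi v^2\big)\\
&\le\sum_F(\Phi+\bar\Phi)g^2.
\end{align*}
Also $\ip hg=T^{-1}\sum_{\{X,X'\}}(h(X)-h(X'))(v(X)-v(X'))$. Cauchy--Schwarz and the heads moves in \eqref{eq:prob} now give
\begin{equation}\label{eq:flow}
\ip hg^2\le\lambda^{-1}\cE_F(h)\sum_F(\Phi+\bar\Phi)g^2.
\end{equation}
We take the last sum as $B_F$ and again use \eqref{eq:load}, Lemma~\ref{lem:three} and \eqref{eq:budget}. Notice that \eqref{eq:flow} holds for any function of mean zero in place of $g$, and also for $T=4$.

\emph{Case $N=2$, $T=4$.} Call a row $c>b$ a \emph{twin} if $c\notin D$ and $F$ is exceptional for the triple $a,b,c$. This means that $c$ has exactly two neighbours in $D$, agrees with $a$ and $b$ outside $D\cup\{a,b,c\}$, and spans zero or three edges with them. Its \emph{type} is $A_c\cap D$. The six types form three \emph{classes} of two complementary types. The line $\mathbb R\xi$ depends only on the class. The three lines are distinct, since $\xi$ vanishes exactly at the two subsets in its class.

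Fix a class with the most twins. Let $e\le e'$ be the numbers of twins of its two types, and let $z=z(F)$ count the twins in the other classes. Write $g=g_1+g_2$, with $g_1$ on the line of this class and $g_2$ orthogonal to it. Put
\[U=r_a+\sum_{c>b\text{ not a twin}}\max_FN_{ac},\qquad B_F=(U+z+e)\|g\|^2+e'\|g_2\|^2.\]
By \eqref{eq:load} we have $\Phi\lesssim U+z+e+e'$, so \eqref{eq:flow} gives the required bound on $\ip h{g_2}^2$.

For $g_1$, let $j,k$ be the two elements of $D$ outside the type with $e'$ twins. Then $o_j^*,o_k^*\le U+z+e$. Take the least $s$ for which both are $s$-light. Twins contribute to $\Phi_s$ only through columns of $D$, so $\Phi_s\le2U+2^{s+2}\lesssim U+z+e$ on $F$. The function $g_1$ is odd under $(j\,k)$. So $\ip h{g_1}$ is the sum of $g_1(X)(h(X)-h(X'))$ over the two pairs $\{X,X'\}$ related by switching $j$ and $k$. The heads moves at level $s$ give the required bound on $\ip h{g_1}^2$.

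It remains to sum $B_F/r_a$. On six states a maximum is at most six times the mean, and at most four rows $c$ lie in $D$. So Lemma~\ref{lem:three} and \eqref{eq:budget} bound the sum of $U\|g\|^2/r_a$. They also bound the sum of $\dist(g,\mathbb R\xi)^2$ over all fibres and twins. This controls $e'\|g_2\|^2$. It controls $z\|g\|^2$ as well, because two classes have at least $z/2$ twins each and their lines are distinct. Thus only the terms $e\|g\|^2$ with $e\ge z+3$ are left.

For such a fibre $F$, take any of the $ee'$ pairs $c,c'$ of twins of complementary types in the largest class. A switch between $c$ and $c'$ moves both into another class; fix one such switch. It maps $F$ bijectively onto a fibre $F'$ of $(a,b)$, and we identify their states. Then
\[e\|g_F\|^2\le\frac2{e'}\sum_{c,c'}\big(\|g_{F'}\|^2+\|g_F-g_{F'}\|^2\big).\]
The same class is still strictly the largest in $F'$, and $z(F')=z+2\le e'$. A given $F'$ therefore arises from at most $2z(F')^2$ choices of $(F,c,c')$. So the first terms sum to at most $4\sum z(F')\|g_{F'}\|^2$, which we have already bounded.

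For the second terms, corresponding states $X,X'$ lie in $Z(\{a,b\},\{c,c'\})$ and in one six-element fibre of the pair $\{c,c'\}$. The values of $R_{ab}u$ at $X$ and $X'$ differ by the same amount as those of $R_{cc'}R_{ab}u$. So these terms are bounded by a constant times the last sum in \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $L_a=r_a(I-K_a)$. By Lemma~\ref{lem:fibre} and Cauchy--Schwarz there are numbers $B_a$ with
\[\ip h{f_a}^2\le B_a\ip h{L_ah}\quad\text{for all }h,\qquad\sum_aB_a\lesssim\lambda^{-1}\|f\|^2.\]
Take $h=(I+L_a)^{-1}f$. The eigenvalues of $K_a$ lie in $[0,1]$, and $(1-x)^r\le1/(1+rx)$ on this interval. Hence
\[\|f-h\|^2+\ip h{L_ah}=\ip f{L_a(I+L_a)^{-1}f}\le\ip f{(I-K_a^{\,r_a})f}.\]
Writing $\ip f{f_a}=\ip{f-h}{f_a}+\ip h{f_a}$, we find
\[\ip f{f_a}\le(\|f_a\|^2+B_a)^{1/2}\ip f{(I-K_a^{\,r_a})f}^{1/2}.\]
Sum over $a$, and apply Cauchy--Schwarz and Lemma~\ref{lem:stars}. The result is $\|f\|^4\lesssim\log^2M\cdot\|f\|^2\cdot m\ip f{(I-P)f}$.
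\end{proof}

\subsection{Running time}
A star trade keeps the row $a$ fixed for $r_a$ attempts. This pays for building search structures on $A_a$, which is the reason for grouping the switches in stars.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $L$ be a large constant multiple of $\lceil\log(tM/\varepsilon)\rceil$. Call an operation \emph{fast} if it takes time $L^{O(1)}$. We show that initialisation takes $O(M)$ fast operations, that opening and closing a star at $a$ take $O(r_a)$, and that an attempt is fast. This suffices, since the mean of $r_a$ is $M/m$. There are at most $tM$ attempts, so errors of size $M^{O(1)}e^{-\Omega(L)}$ per attempt are harmless. This includes rounding probabilities to $O(L)$ bits.

\emph{Step (b).} Keep the edges of each column in a balanced search tree with ranks. For each $s$, keep the markers with at most $2^s$ slots in a balanced tree ordered by row, with the number of slots in each subtree. On opening a star, remove the markers of the columns in $A_a\cup\{a\}$, and on closing it restore the missing ones. A switch inserts and deletes one edge in each of at most four columns. So it moves, removes or restores $O(\log m)$ markers. Computing $\Phi_s$ and running the procedure of Lemma~\ref{lem:markers} are then fast.

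\emph{Step (c).} Let $D^i$ be the set of $k\in D_{ab}$ with $\lfloor\log_2o_k^*\rfloor=i$. On both heads and tails, we must sample from $D_{ab}$ with known weights that are constant on each $D^i$. We use exclusive-or fingerprints, in the manner of \cite{KKM}. Give each column an independent random label and fingerprint, of $L$ bits each. A \emph{bucket} of depth $d$ is the set of columns whose labels have a given prefix of length $d$. The fingerprint of a set is the exclusive-or of those of its elements.

We claim that the fingerprint of the intersection of $D^i$ with any bucket can be found fast. Common neighbours cancel, and the columns $a,b$ can be corrected individually. So it is enough to treat $A_b$ and $A_a$ separately.

For $k\in A_b$, the number $o_k^*$ is the rank of the edge $bk$ in column $k$. We store the non-zero fingerprints in a dictionary indexed by row, value of $i$ and bucket. A switch changes the value of $i$ for $O(\log m)$ edges, so updates are fast.

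For $k\in A_a$ and $i\ge1$, we have $o_k^*\ge2^i$ exactly when column $k$ has an edge of rank $2^i-1$ and this edge lies in a row $c>b$. For each $i$, dyadic interval of rows and bucket, we store the fingerprint of those $k\in A_a$ in the bucket for which this edge lies in the interval. We also store the fingerprint of $A_a$ in each bucket. Each column contributes to $L^{O(1)}$ entries. So this dictionary is built with $O(r_a)$ fast operations when the star is opened, and its updates and queries are fast. This proves the claim.

Call a set $W$ of columns \emph{good} if its labels are distinct, its non-empty intersections with buckets have non-zero fingerprints, and in each bucket of depth $d\le\lceil\log_2M\rceil$ it has between $\frac122^{-d}|W|-L$ and $\frac322^{-d}|W|+L$ elements. By Chernoff's bound, a fixed set is bad with probability at most $M^{O(1)}e^{-\Omega(L)}$. If $D^i$ is good, descending through non-empty buckets lists up to $16L$ of its elements in any bucket, and this is fast.

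For each non-empty $D^i$, find the least depth $d(i)$ at which the all-zero bucket contains at most $4L$ of its elements. Goodness implies that every bucket of this depth contains at most $16L$ of them, and that $2^{d(i)}\le|D^i|$. Choose $i$ with probability proportional to $2^{d(i)}$ times its weight. Choose a uniform bucket of depth $d(i)$ and a uniform position in $\{1,\dots,16L\}$. Return the element of $D^i$ at this position in the bucket, if there is one. A trial succeeds with probability at least $1/(16L)$, and on success its output has exactly the required law. We give up after $16L^2$ trials. We impose the same time limits when a set is bad, and check every switch before making it.

The sets $D^i$ met by the \emph{ideal} chain are independent of the labels and fingerprints. The simulation can be coupled to agree with that chain until the ideal chain meets a bad set, the trials run out, or a rounding error occurs. A union bound shows that this has probability at most $\varepsilon$.
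\end{proof}

\subsection{Lower bounds}
The cost $M\log^{O(1)}M$ of a relaxation time is optimal up to logarithms. Take any reversible chain with uniform stationary distribution, and sum the inequality $\Var f\le\frac12t_{\rm rel}\E(f(X_1)-f(X_0))^2$ over all edge indicators $f$. Suppose that every edge has probability at most $1/2$, as for regular graphs of density at most $1/2$. Then $t_{\rm rel}$ times the mean number of edges inserted or deleted per step is at least the number of edges.

Our last example shows that the choice of trading partners has to depend on the current graph.

\begin{exmp}\label{ex:slow}
Take a bipartite sequence with $m$ rows of degree two, and four columns of degrees $m-1,m-1,1,1$. Let $f$ be $1$, $-1$ or $0$ according as the row containing column $3$ also contains column $1$, $2$ or $4$. Then $f$ has mean zero and $\|f\|^2=2m(m-1)$. A trade changes $f$ only if its two rows hold both columns $3$ and $4$ between them. For a given pair this happens in six realisations. So if pairs of rows are drawn from any fixed distribution, then $t_{\rm rel}\ge m(m-1)/6$. For global trades the same count gives $t_{\rm rel}\ge(m-1)/3$, and each global trade consists of $\lfloor m/2\rfloor$ trades.
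\end{exmp}

\section{Conclusion}\label{sec:concl}
Star trades decorrelate a uniformly random bipartite or undirected graph in nearly linear time, with no condition on its degrees. They need no tuning and no estimates of the number of realisations. We have not optimised the constants or logarithms, and we make no claim about speed on small networks.

Two questions remain open here. The first is whether $m\log^{O(1)}M$ star trades suffice for convergence in total variation from every start. This would make the first sample as cheap as the later ones. The second is whether the results extend to directed graphs without self-loops, after the induced cycle sets are oriented as in \cite{CBS}.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The vector $x$ has law $\pi_\ell(x)\propto\prod_i1/(x_i!(x_i+\delta_i)!)$ on the non-negative triples with sum $\ell$. On invariant functions, $P_i$ is conditional expectation given $x_i$. As in \cite{FQW,OAI}, we couple adjacent totals, and as in \cite{OAI} we take differences in the eigenvalue equation. To get a strict gap we need an explicit coupling and its invariant weights.

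Let $y$ have law $\pi_{\ell-1}$, and let $\{i,j,k\}=\{1,2,3\}$. For a function of one integer, write $g'(s)=g(s+1)-g(s)$. Put $c_i(s)=s(s+\delta_i)$ and $z_i=c_i'(y_i)=2y_i+\delta_i+1$. Let $\ell_-\le\ell_0\le\ell_+$ be the three numbers $\ell+\delta_i$, so that $\Gamma=\ell_-/\ell_+$.

\emph{The coupling.} Define
\[\rho_{ij}(y)=\frac{z_k(z_j+z_k-1)+c_j(y_j)-c_k(y_k)}{(z_j+z_k)(z_j+z_k-1)}.\]
Then $\rho_{ij}+\rho_{ik}=1$. Since $c_k(y_k)\le(z_k-1)^2/4$, we have
\begin{equation}\label{eq:rho}
\rho_{ij}\ge\frac{3z_k}{4(z_j+z_k)}\ge\frac{3z_k}{8\ell_+}.
\end{equation}
Let $e_j$ denote a unit vector. For $x_j+x_k\ge1$ and $Z=2(x_j+x_k)+\delta_j+\delta_k$, expansion gives
\[c_j(x_j)\rho_{ij}(x-e_j)+c_k(x_k)\rho_{ik}(x-e_k)=\frac{Z^4-2(\delta_j^2+\delta_k^2)Z^2+(\delta_j^2-\delta_k^2)^2}{16Z(Z-1)},\]
which depends only on $x_j+x_k$. Also, for some constant $\kappa>0$,
\begin{equation}\label{eq:shift}
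c_j(x_j)\pi_\ell(x)=\kappa\,\pi_{\ell-1}(x-e_j)\qquad\text{for all }j\text{ and }x.
\end{equation}
Given $y_i=s$, the pair $(y_j,y_k)$ has the law of $(x_j,x_k)$ given $x_i=s+1$. Add a unit to $j$ with probability $\rho_{ij}$ and to $k$ otherwise. By the last two identities, the result has the law of $(x_j,x_k)$ given $x_i=s$. Hence, for a function $g$ of $x_j$,
\begin{equation}\label{eq:diff}
(P_ig)'(s)=-\E[\rho_{ij}\,g'(y_j)\mid y_i=s].
\end{equation}

We also need to know that $z_j$ and $z_k$ are seldom small. Condition on $y_j+y_k=\nu$. If $z_j\le\nu/4$, moving a unit from $k$ to $j$ multiplies the probability by $c_k(y_k)/c_j(y_j+1)\ge(7\nu/8)^2/(\nu/4)^2>12$. So $z_j\le\nu/4$ has probability at most $1/12$. As $z_j\ge1+\delta_j$ always, we get
\begin{equation}\label{eq:spread}
\Prob\Big(\min(z_j,z_k)\ge\frac{\ell-y_i+\min(\delta_j,\delta_k)}5\ \Big|\ y_i\Big)\ge\frac56.
\end{equation}

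\emph{The invariant weights.} For $0\le s<\ell$ put
\[\tau_i(s)=\frac{\ell_0}\kappa\cdot\frac{\Cov(x_i,\one_{\{x_i>s\}})}{\Prob(y_i=s)},\]
so that $\Cov(x_i,g(x_i))=(\kappa/\ell_0)\E[\tau_i(y_i)g'(y_i)]$. Since $\sum_i\Cov(x_i,g(x_j))=0$, equation \eqref{eq:diff} gives, for every function $\chi$,
\begin{equation}\label{eq:inv}
\sum_{i\ne j}\E[\tau_i(y_i)\rho_{ij}\chi(y_j)]=\E[\tau_j(y_j)\chi(y_j)].
\end{equation}

To estimate $\tau_i$, take either $j\ne i$ and let $V=c_i-P_ic_j$, a function of $x_i$. By \eqref{eq:shift} it has mean zero, and $\Cov(V,\one_{\{x_i>s\}})=\kappa\Prob(y_i=s)$. This covariance also equals $\sum_tV'(t)\Cov(\one_{\{x_i>t\}},\one_{\{x_i>s\}})$, in which all the covariances are non-negative. So $\ell_0/\tau_i(s)$ is a weighted average of values of
\[V'(y_i)=z_i+\E[\rho_{ij}z_j\mid y_i].\]
These are at most $2\ell+\delta_i+\delta_j$. By \eqref{eq:rho} we have $\rho_{ij}z_j\ge\frac38\min(z_j,z_k)$. So by \eqref{eq:spread} they are at least $(\ell+\delta_i+\min(\delta_j,\delta_k))/16\ge\ell_0/16$. Therefore
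\begin{equation}\label{eq:tau}
\Gamma/2\le\tau_i\le16\ \text{ for all }i,\qquad\tau_i\ge1/2\ \text{ for the two rows with least }\delta_i.
\end{equation}

\emph{The gap.} We may assume that $\Pi u=(1+\mu)u$ with $u\ne0$ and $\mu>0$, and must show that $1-\mu\gtrsim\Gamma$. Let $h_i=(P_iu)'(y_i)$. These functions are not all zero. From $\sum_{j\ne i}P_iP_ju=\mu P_iu$ and \eqref{eq:diff} we get $\sum_{j\ne i}\E[\rho_{ij}h_j\mid y_i]=-\mu h_i$. With \eqref{eq:inv} this yields
\[\Lambda:=\sum_{i\ne j}\E[\tau_i\rho_{ij}(h_i+h_j)^2]=2(1-\mu)\sum_i\E[\tau_ih_i^2],\]
where the first sum is over ordered pairs. By \eqref{eq:tau} it suffices to show that $\E h_i^2\lesssim\Lambda/\Gamma$ for each $i$.

Call row $i$ \emph{full} if $z_i\ge\ell_-/10$, and \emph{low} if $y_i\le(\ell-1)/2$. At least two rows are always low. By \eqref{eq:rho} and \eqref{eq:tau},
\begin{equation}\label{eq:edge}
\E[(h_i+h_j)^2;\ k\text{ full}]\lesssim\Lambda/\Gamma.
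\end{equation}
By \eqref{eq:spread}, given any low value of $y_i$, both other rows are full with probability at least $5/6$. We now proceed in three steps.

First, $2h_i=(h_i+h_j)+(h_i+h_k)-(h_j+h_k)$, and so
\[\E[h_i^2;\ i\text{ low and full}]\le\tfrac65\E[h_i^2;\text{ all rows full}]\lesssim\Lambda/\Gamma.\]
Secondly, $\E[h_i^2;\ i\text{ low}]\le\frac65\E[h_i^2;\ j,k\text{ full}]$. On the latter event one of $j,k$, say $j$, is both low and full. Use $h_i^2\le2(h_i+h_j)^2+2h_j^2$, inequality \eqref{eq:edge} and the first step. This gives $\E[h_i^2;\ i\text{ low}]\lesssim\Lambda/\Gamma$.

Finally, if $i$ is not low then $j$ and $k$ are low. We have
\[h_i^2\le2\sum_{j\ne i}\rho_{ij}(h_i+h_j)^2+2\sum_{j\ne i}h_j^2.\]
The first sum has mean at most $2\Lambda/\Gamma$ by \eqref{eq:tau}. The second is covered by the previous step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disjoint}]
In the bipartite case the two projections commute, and equality holds. For undirected graphs we follow the strategy of \cite{OAI}.

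Let $\theta=\{a,b\}$ and $\theta'=\{c,d\}$. Fix the graph on the other vertices, the status of $ab$ and $cd$, and for each other vertex its numbers of neighbours in $\theta$ and in $\theta'$. Both trades preserve these data. A realisation is then described by the $2\times2$ block $B$ of edges between $\theta$ and $\theta'$, the way $U$ in which $a,b$ share their outside neighbours, and the way $W$ in which $c,d$ do so. The number of $1$'s in $B$ is fixed. The only other constraints are that $U$ fits the row sums of $B$ and $W$ fits its column sums. The operator $E_\theta$ resamples everything except $W$ and the column sums, and $E_{\theta'}$ everything except $U$ and the row sums.

If $B$ does not have exactly two $1$'s, its row sums and column sums can be chosen independently, and they determine it. The two projections then commute, and the contribution to the inner product is $\|R_{\theta'}R_\theta u\|^2$. This covers $Z(\theta,\theta')$.

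Suppose $B$ has two $1$'s. Let $\mathcal M$ be the event that it is a perfect matching. Let $\sigma$ exchange the two matchings and fix all other blocks. Let $E_U$ resample $U$ alone, and let $E_W$ resample $W$ alone. The operators $\sigma,E_U,E_W$ commute with each other and with both trades, so we can split $u$ accordingly.

On the part $u_-=(u-u\circ\sigma)/2$ both $R_\theta$ and $R_{\theta'}$ are the identity, which contributes $\|u_-\|^2$. On the kernel of $E_U$ or of $E_W$ one of them is the identity, so these contributions are non-negative. What remains is a $\sigma$-invariant function $u_0$ of $B$. Now $R_\theta u_0$ vanishes if both $1$'s lie in one column, and $R_{\theta'}u_0$ vanishes if they lie in one row. So their product is supported on $\mathcal M$. There $R_\theta u_0$ is the average of $R_\theta u$ over $\mathcal M$.

Let $J_{\theta\theta'}g$ be zero outside $\mathcal M$, and on $\mathcal M$ let it be the average of $g$ over the part of the $\theta$-fibre that lies in $\mathcal M$. By Jensen's inequality, $\|\one_{\mathcal M}R_\theta u_0\|\le\|J_{\theta\theta'}R_\theta u\|$. Summing over the fixed data, we get
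\[\ip{R_\theta u}{R_{\theta'}u}\ge\|\one_{Z(\theta,\theta')}R_{\theta'}R_\theta u\|^2+\|u_-\|^2-\tfrac12\|J_{\theta\theta'}R_\theta u\|^2-\tfrac12\|J_{\theta'\theta}R_{\theta'}u\|^2.\]
It is now enough to prove the following on each fibre of $\theta$ with $N_{ab}\ge1$. With $g=R_\theta u$, $T=T_{ab}$ and sums over pairs $\theta'\subseteq D_{ab}$,
\[\sum_{\theta'}\|J_{\theta\theta'}g\|^2\le\frac T2\|g\|^2\le\sum_{\theta'}\|u_-\|^2.\]
The last sum equals $\frac T2\ip g{\Delta g}$, with $\Delta$ as in the proof of Lemma~\ref{lem:fibre}. This gives the second inequality.

For the first, $\mathcal M$ is the event that the random subset contains exactly one element of $\theta'$. Let $\chi_{\theta'}$ be its indicator and $\varrho$ its probability. The matrix $\E[\chi_{\theta'}\chi_{\theta''}]$ has entries $\varrho$, $\varrho/2$ and some $\varrho'\le\varrho$, for equal, overlapping and disjoint pairs respectively. Orthogonally to the constant vector, its eigenvalues are $\varrho(T-2)/2-\varrho'(T-3)$ if $T\ge3$, and $\varrho'$ if $T\ge4$. Both are at most $\varrho T/2$. The vector $y_{\theta'}=\E[g\chi_{\theta'}]$ is orthogonal to the constant vector, because $\sum\chi_{\theta'}$ is constant. Hence
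\[|y|^4=\Big(\E\Big[g\sum y_{\theta'}\chi_{\theta'}\Big]\Big)^2\le\E[g^2]\,\frac{\varrho T}2|y|^2.\]
Since $\E(J_{\theta\theta'}g)^2=y_{\theta'}^2/\varrho$, this is the first inequality.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGW} A. Arman, P. Gao and N. Wormald. Fast uniform generation of random graphs with given degree sequences. \emph{Random Structures \& Algorithms} 59, 2021.
\bibitem{Caputo} P. Caputo. On the spectral gap of the Kac walk and other binary collision processes. \emph{ALEA} 4, 2008.
\bibitem{CLL} E. Carlen, E. H. Lieb and M. Loss. An inequality of Hadamard type for permanents. \emph{Methods and Applications of Analysis} 13, 2006.
\bibitem{CBS} C. J. Carstens, A. Berger and G. Strona. A unifying framework for fast randomization of ecological networks with fixed (node) degrees. arXiv:1609.05137, 2016.
\bibitem{CK} C. J. Carstens and P. Kleer. Speeding up switch Markov chains for sampling bipartite graphs with given degree sequence. \emph{APPROX/RANDOM}, 2018.
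\bibitem{DS} P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM Journal on Mathematical Analysis} 18, 1987.
\bibitem{FQW} W. Fu, Q. Qin and G. Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636, 2026.
\bibitem{KKM} B. M. Kapron, V. King and B. Mountjoy. Dynamic graph connectivity in polylogarithmic worst case time. \emph{SODA}, 2013.
\bibitem{OAI} OpenAI. Polynomial mixing of the switch chain for every graphical degree sequence. Preprint, github.com/openai/math, 2026.
\bibitem{Robertson} S. J. Robertson. Mixing times of switch chains via high-dimensional expansion. arXiv:2610.09506, 2026.
\bibitem{Ryser} H. J. Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canadian Journal of Mathematics} 9, 1957.
\bibitem{Strona} G. Strona, D. Nappo, F. Boccacci, S. Fattorini and J. San-Miguel-Ayanz. A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals. \emph{Nature Communications} 5, 2014.
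\bibitem{Taylor} R. Taylor. Constrained switchings in graphs. In \emph{Combinatorial Mathematics VIII}, Springer, 1981.
\bibitem{TY} K. Tikhomirov and P. Youssef. Sharp Poincar\'e and log-Sobolev inequalities for the switch chain on regular bipartite graphs. arXiv:2007.02729, 2020.
\bibitem{Verhelst} N. D. Verhelst. An efficient MCMC algorithm to sample binary matrices with fixed marginals. \emph{Psychometrika} 73, 2008.
\end{thebibliography}
\end{document}
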